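# The Cost of Translating LARS Programs into LDSR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leone, Manna, Morelli and Perri translate three stratified fragments of $\mathit{LARS}_D$, the LARS programs with a unique answer stream, rule by rule into the stream reasoning language LDSR. This paper determines what it costs to go beyond those fragments. We assume finitely many constants and time-based windows, allow auxiliary predicates, and measure programs after instantiating their data variables, with numbers in binary. If stratification is dropped from the largest fragment, every program can still be translated under the atomic output profile, but the smallest translation can be triply exponential. One unstratified rule is enough, and long windows in the target program do not help. No translatable $\mathit{LARS}_D$ program needs more than three exponentials. Under the bound and full profiles, the worst case over translatable programs is exactly two exponentials.

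## 1 Introduction

Rule languages for stream reasoning differ in how they treat history. A LARS program [1] is evaluated over a whole timeline, and its answer stream is chosen anew at each evaluation time. A program of LDSR, the language of the I-DLV-sr system [2], moves forward one time point at a time and never revises what it has stored. Leone, Manna, Morelli and Perri [3] compare the two under three output profiles, called *atomic*, *bound* and *full*. They prove the languages incomparable, give linear translations into LDSR for three fragments $F_1\supseteq F_2\supseteq F_3$, and leave larger fragments for future work. More recently, Mantenoglou [4] translated stratified, forward-propagating plain LARS into Temporal Datalog. Both works require stratification.

We show that stratification is what keeps the translation of $F_1$ small. Its restrictions on marked predicates can be removed at polynomial cost. Stratification can be removed too, but the cost then becomes triply exponential. Specifically, we give a fixed set of rules with one time offset $k$, hence of size $O(\log k)$, whose atomic translations all need $2^{2^k-O(k)}$ ground streaming atoms. For $k=10$ the bound exceeds $10^{300}$. We prove an upper bound with the same number of exponentials for all translatable programs of $\mathit{LARS}_D$. Under the two profiles that also compare past outputs, the worst case is exactly one exponential lower.

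To our knowledge, no lower bound on the size of these translations was known. Several of our tools have precedents. Beck, Dao-Tran and Eiter [1] relate propositional LARS programs to regular languages. Cabalar and Demri [5] test the minimality of temporal models by projecting and complementing automata, and Wałęga et al. [6] use automata for stable models of DatalogMTL. Our hard programs use the saturation technique of Eiter and Gottlob [7], a temporal form of which underlies the EXPSPACE-hardness proof of Bozzelli and Pearce [8]. Asking whether a block has occurred before is a classical way to force large deterministic automata [9].

These techniques leave two difficulties. The hard programs must have exactly one answer stream on *every* input, and its visible part must be reproducible in LDSR. Also, a lower bound on automaton states does not bound the size of an LDSR program, since a single long window holds arbitrarily much information.

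## 2 Preliminaries

We follow [3]. The set of constants is finite, and time variables are not arguments of predicates. Predicates are either extensional or intensional. An *input* consists of a stream $I=\langle I_0,\dots,I_n\rangle$ of sets of extensional atoms and a set $B$ of background atoms. We write $I_{|t}$ for $\langle I_0,\dots,I_t\rangle$.

Data variables are always taken to be instantiated with constants, while time variables are left in place. The *size* $|P|$ is the length of the resulting text with numbers in binary, and $\|P\|$ is its length with numbers in unary. For fixed sets of variables and constants, instantiation changes the size by at most a constant factor. We put $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. Logarithms are to base 2.

### 2.1 LARS syntax and semantics

Time terms have the form $d$, $T$ or $T\pm d$, where $d\in\mathbb N$ and $T$ is a time variable ranging over $[0,n]$. Formulas are built from atoms, $\top$ and comparisons of time terms, using the Boolean connectives and the operators below. A formula is evaluated at a point $i$ of a current interval $J$. Initially $i$ is the evaluation time $t$ and $J=[0,n]$.

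- An atom holds if it is in the stream at $i$ or belongs to $B$.
- $\Diamond\alpha$ and $\Box\alpha$ require $\alpha$ at some point and at all points of $J$, respectively.
- $@_\tau\alpha$ requires that $\tau\in J$ and that $\alpha$ holds at $\tau$.
- $\boxplus^w\alpha$ evaluates $\alpha$ in $J\cap[i-w,i]$, for $w\in\mathbb N$, and $\triangleright\alpha$ evaluates it in $[0,n]$.

A program is a finite set of rules $\alpha\leftarrow\beta_1,\dots,\beta_b$. An *interpretation* $\Sigma$ adds intensional atoms to $I$. The *reduct* for $\Sigma$ and $t$ consists of the rule instances whose bodies hold in $\Sigma$ at $t$. An *answer stream* is an interpretation that is a $\subseteq$-minimal model of its reduct. A program is in $\mathit{LARS}_D$ if it has exactly one answer stream $AS(P,I,t)$ for all $I$, $B$ and $t$. We leave $B$ implicit.

Write $a^{-d}$ for $\boxplus^0@_T\top\wedge @_{T-d}\,a$. This says that $a$ held $d$ points before the current one, and it is false if there is no such point. As in the translation of [3], its negation is read with $T$ bound to the current point. In the programs we construct, an unnegated formula with the same variable always forces this binding.

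The fragments of [3] use rules of two types:
$$\text{(I)}\ \ \Box(a\leftarrow\beta_1\wedge\dots\wedge\beta_b)\qquad\qquad \text{(II)}\ \ a\leftarrow\beta_1,\dots,\beta_b .$$
Here $a$ is intensional, and each $\beta_j$ is one of $p$, $p^{-d}$, $\boxplus^w\Diamond p$, $\boxplus^w\Box p$, possibly negated. A rule of type (I) is a head formula with an empty body. It therefore belongs to every reduct, and its implication is classical.

A predicate is *marked* if it is the consequent of a type (I) rule whose premise mentions the head predicate of a type (II) rule. The fragment $F_1$ consists of the $\mathit{LARS}_D$ programs such that:

- (i) all rules have type (I) or (II);
- (ii) no premise mentions a marked predicate;
- (iii) no body mentions a marked predicate;
- (iv) no cycle of the predicate dependency graph passes through a negation.

### 2.2 LDSR syntax and semantics

Let $D\subset\mathbb N$ be finite. At time $i$, consider the number of $d\in D$ with $d\le i$ such that the atom $a$ holds at $i-d$. The *streaming atoms*
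$$a\ \mathbf{at\ least}\ c\ \mathbf{in}\ D,\qquad a\ \mathbf{count}\ c\ \mathbf{in}\ D,\qquad a\ \mathbf{always\ in}\ D$$
say that this number is at least $c$, is exactly $c$, and is $|D\cap[0,i]|$, respectively. We write $a\ \mathbf{in}\ D$ for the first form with $c=1$, $a$ for $a\ \mathbf{in}\ \{0\}$, and $[w]$ for $\{0,\dots,w\}$.

A program is a stratified set of rules $a \mathrel{\text{:-}} l_1,\dots,l_b$, each optionally prefixed by **#temp**. The literals are possibly negated streaming atoms, or built-in and aggregate literals that inspect only the current point. Recursion through negation or **count** is forbidden, even across time.

We use the operational semantics of [2]. At time $i$, the set $I_i\cup B$ is closed under the rules, stratum by stratum, giving the *streaming model*. Its *permanent part* consists of $I_i\cup B$ and the heads of the applicable rules without **#temp**. Later time points see only the permanent part.

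The *width* of an LDSR program is its number of distinct ground streaming atoms. It is at most the size, and it does not depend on how large the sets $D$ are or how they are written.

## 3 Framework

Fix an evaluation time $t$. The output of $P\in\mathit{LARS}_D$ at point $i$ is $AS(P,I,t)_i\cup B$. The output of an LDSR program is its permanent part for $i<t$, its streaming model for $i=t$, and $I_i\cup B$ for $i>t$. The *atomic* profile compares outputs at $i=t$, the *bound* profile at all $i\le t$, and the *full* profile at all $i\le n$.

**Definition 1.** Let $\phi$ be a profile. An LDSR program $Q$ is a *$\phi$-translation* of $P$ if, for all $I$, $B$ and $t$, their outputs agree under $\phi$ on the predicates of $P$, $I$ and $B$. The program $Q$ may use any number of auxiliary predicates.

This is the non-strict expressibility of [3]. A full translation is also a bound one, and a bound translation is also an atomic one.

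**Definition 2.** The fragment $F_0$ consists of the $\mathit{LARS}_D$ programs that satisfy condition (i).

**Definition 3.** Given a class of programs, let $f(m)$ be the largest size of a smallest $\phi$-translation, over those of its programs of size at most $m$ that have one. The class has *height* $h$ under $\phi$ if there are $\varepsilon,c>0$ with $\exp_h(m^\varepsilon)\le f(m)\le\exp_h(m^c)$ for all large $m$.

**Theorem 1.** *The heights of $F_0$ and $\mathit{LARS}_D$ are as shown in Table 1.*

**Table 1.** Number of exponentials in a translation to LDSR.

| $\phi$ | $F_0$, unary numbers | $F_0$, binary numbers | $\mathit{LARS}_D$, either coding |
|---|:-:|:-:|:-:|
| atomic | 2 | 3 | 3 |
| bound | 1 | 2 | 2 |
| full | 1 | 2 | 2 |

The theorem follows from Propositions 1 and 3–5 below. We explain the ideas here and give the proofs in the appendices.

### 3.1 Upper bounds

**Proposition 1.** *Let $h=3$ for the atomic profile, and $h=2$ for the bound and full profiles. If $P\in\mathit{LARS}_D$ has a $\phi$-translation, it has one of size $\exp_h(O(|P|^2))$. If moreover $P\in F_0$, it has one of size $\exp_{h-1}(O(\|P\|^2))$.*

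The answer streams of $P$ are recognized by a deterministic automaton whose states have doubly exponentially many bits. Under the bound profile the past of the answer stream is never revised, so the translation follows a single run of this automaton. Under the atomic profile the past may be revised at every step. The translation then keeps a set of possible states, which costs one more exponential.

**Proposition 2.** *Every program of $F_0$ has an atomic translation. If it satisfies (iv), it has one of polynomial size.*

Once auxiliary predicates are allowed, conditions (ii)–(iv) are thus unnecessary for atomic expressibility, and (ii) and (iii) are unnecessary for polynomial size.

### 3.2 Lower bounds

We use three input atoms, $\mathit{bit}$, $\mathit{ref}$ and $\mathit{sep}$. Fix $k\ge2$ and an evaluation time $t$. For $j\ge1$ with $jk\le t$, *block* $j$ is the interval $[(j-1)k+1,\,jk]$. Its *word*, in $\{0,1\}^k$, lists the values of $\mathit{bit}$ on it. A block is a *reference* if $\mathit{ref}$ holds at its last point. Each block with $\mathit{sep}$ at its last point closes a *segment*, consisting of the blocks since the previous segment closed, or since the start.

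We consider two ways of labelling $[0,t]$. In both, the label $x$ occurs only at last points of blocks.

- **Repetition.** A block carries $x$ iff an earlier reference has the same word.
- **Segments.** A block carries $x$ iff some reference, anywhere in $[0,t]$, has the same word. A point $i$ carries $\mathit{out}$ iff some segment closed at or before $i$ has no block carrying $x$.

A new reference can change old labels in the second task, but not in the first. This accounts for the gap between the profiles.

Appendix A constructs programs $\mathit{Rep}_k$ and $\mathit{Seg}_k$ in $F_0$ that compute these labellings. Each is a fixed set of rules in which $k$ appears only as an offset. Their size is therefore $O(\log k)$ in binary and $O(k)$ in unary. In each, the only negative dependency on a cycle comes from the rule $\mathit{ok}\leftarrow\neg\mathit{ok}$.

**Proposition 3.** *$\mathit{Rep}_k$ has a full translation. Each of its translations, under any profile, has width at least $2^k/(k\log(k+2))$.*

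**Proposition 4.** *$\mathit{Seg}_k$ satisfies all conditions of $F_1$ except (iv), and it has an atomic translation. Each of its atomic translations has width at least*
$$\frac{\binom{2^k}{2^{k-1}}-1}{L\log(L+2)}=2^{2^k-O(k)},\qquad\text{where } L=k2^{k-1}.$$

The programs guess a labelling, and the minimality test checks it against every word of length $k$. For the lower bounds, a long history encodes a set of words or a family of such sets, and a short continuation asks about one member. During a short continuation each streaming atom reveals little about the history, however long its window is.

Outside $F_0$, the bounds do not depend on binary offsets.

**Proposition 5.** *For $k=2^b$ there are $\mathit{LARS}_D$ programs of size polynomial in $b$, containing no numbers other than $0$ and $1$, that have a full and an atomic translation, respectively, and obey the width bounds of Propositions 3 and 4.*

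## 4 Conclusion

The fragment $F_1$ extends to all of $F_0$ under the atomic profile, and to the stratified part of $F_0$ at polynomial cost. Admitting one unstratified rule already brings the full three exponentials that any translatable $\mathit{LARS}_D$ program can require. Under the bound and full profiles the worst case is two exponentials.

The bounds are tight in the number of exponentials. For binary numbers, the top exponent is determined only to lie between linear and quadratic. We have not determined the cost of strict translations, which use no auxiliary predicates. Our hard programs rely on the classical implication inside type (I) rules, so they also leave open the cost for plain LARS.

## References

1. Beck, H., Dao-Tran, M., Eiter, T.: LARS: A logic-based framework for analytic reasoning over streams. Artif. Intell. 261 (2018) 16–70
2. Calimeri, F., Manna, M., Mastria, E., Morelli, M.C., Perri, S., Zangari, J.: I-DLV-sr: A stream reasoning system based on I-DLV. Theory Pract. Log. Program. 21(5) (2021) 610–628
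3. Leone, N., Manna, M., Morelli, M.C., Perri, S.: A formal comparison between Datalog-based languages for stream reasoning (extended version). arXiv:2208.12726 (2022)
4. Mantenoglou, P.: Efficient Temporal Datalog materialisation for composite event recognition. arXiv:2605.02488 (2026)
5. Cabalar, P., Demri, S.: Automata-based computation of temporal equilibrium models. In: LOPSTR (2011)
6. Wałęga, P.A., Tena Cucala, D.J., Cuenca Grau, B., Kostylev, E.V.: The stable model semantics of Datalog with metric temporal operators. arXiv:2306.07625 (2023)
7. Eiter, T., Gottlob, G.: On the computational cost of disjunctive logic programming: propositional case. Ann. Math. Artif. Intell. 15 (1995) 289–323
8. Bozzelli, L., Pearce, D.: On the complexity of Temporal Equilibrium Logic. In: LICS (2015). arXiv:1503.00043
9. Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28(1) (1981) 114–133

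## Appendix A. Details on the programs $\mathit{Rep}_k$ and $\mathit{Seg}_k$

### A.1 The testers

Let $X$ be the set of labels of the task, either $\{x\}$ or $\{x,\mathit{out}\}$. Let the atom $\mathit{clk}$ hold at the multiples of $k$. Let $y$ be an atom whose values on $[0,t]$ are *$k$-periodic*, that is, equal at points at distance $k$. A block *matches* if $\mathit{bit}$ and $y$ agree on it. The matching blocks are those with one particular word, and every word can be selected by some $y$.

A *tester* is a deterministic finite automaton that reads the values of $\{\mathit{bit},\mathit{ref},\mathit{sep},\mathit{clk},y\}\cup X$ at $0,\dots,t$. It finds the ends of blocks from $\mathit{clk}$, and uses one bit to track whether the current block matches. Both testers reject if $x$ occurs anywhere other than at the end of a block.

- The repetition tester remembers whether an earlier matching block was a reference. It rejects if the value of $x$ on a matching block differs from this bit.
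- The segments tester rejects if $\mathit{out}$ ever differs from the value prescribed by $\mathit{sep}$ and $x$. It also records whether it has seen a matching reference, a matching block with $x$, and a matching block without $x$. At the end it rejects if it has seen the first and the third, or the second but not the first.

The testers do not depend on $k$. By construction, *a labelling is correct iff the tester accepts it for every $k$-periodic $y$.*

### A.2 The rules

Let the tester have transition function $\delta$ and initial state $v_0$. The *work atoms* are $\mathit{clk}$, $y$, $\mathit{sat}$, the atoms $a$ and $\bar a$ for $a\in X$, and an atom $z_v$ for each state $v$. All atoms other than the three inputs are intensional.

Identify each letter $\ell$ of the tester with the conjunction of literals describing it. Let $\Gamma_k$ consist of these formulas:

- (G1) $a\leftrightarrow\neg\bar a$, for $a\in X$;
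- (G2) $\mathit{clk}\leftrightarrow(\neg\mathit{on}^{-1}\vee\mathit{clk}^{-k})$;
- (G3) $\mathit{on}^{-k}\rightarrow(y\leftrightarrow y^{-k})$;
- (G4) $\mathit{on}^{-1}\rightarrow(\mathit{sat}\leftrightarrow\mathit{sat}^{-1})$;
- (G5) $\mathit{sat}\rightarrow y$ and $\mathit{sat}\rightarrow z_v$, for all $v$;
- (G6) $\neg\mathit{on}^{-1}\wedge\ell\rightarrow z_{\delta(v_0,\ell)}$ and $z_v^{-1}\wedge\ell\rightarrow z_{\delta(v,\ell)}$, for all $v$ and $\ell$;
- (G7) $\mathit{now}\wedge z_v\rightarrow\mathit{sat}$, for accepting $v$.

Put $\Gamma_k$ in conjunctive normal form, treating each $a^{-d}$ as an atom. Both programs contain the following rules, where $l^*$ denotes the complement of the literal $l$:

- (R1) $\Box(\mathit{bad}\leftarrow\mathit{on}^{-0}\wedge l_1^*\wedge\dots\wedge l_r^*)$, for each clause $l_1\vee\dots\vee l_r$;
- (R2) $\Box(\mathit{bad}\leftarrow\mathit{on}\wedge\mathit{bad}^{-1})$ and $\Box(\mathit{bad}\leftarrow\mathit{on}\wedge\mathit{now}^{-1})$;
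- (R3) $\Box(\mathit{on}\leftarrow\mathit{now})$ and $\Box(\mathit{ok}\leftarrow\mathit{now}\wedge\mathit{sat}\wedge\neg\mathit{bad})$;
- (R4) $\mathit{ok}\leftarrow\neg\mathit{ok}$.

The program $\mathit{Rep}_k$ marks the evaluation time directly. It adds
$$\mathit{now}\leftarrow\mathit{bit},\qquad \mathit{now}\leftarrow\neg\mathit{bit},\qquad \Box(\mathit{bad}\leftarrow\mathit{on}\wedge\neg\boxplus^1\Box\,\mathit{on}).$$
The program $\mathit{Seg}_k$ guesses the evaluation time, in order to respect (ii) and (iii). It adds
$$\Box(\mathit{on}\leftarrow\neg\mathit{post}),\qquad \Box(\mathit{pre}\leftarrow\mathit{on}\wedge\neg\mathit{now}),\qquad \Box(\mathit{bad}\leftarrow\mathit{on}\wedge\mathit{post}),$$
$$\Box(\mathit{post}\leftarrow\mathit{now}^{-1}),\qquad \Box(\mathit{post}\leftarrow\mathit{post}^{-1}).$$

The only dependency cycles are positive loops on $\mathit{bad}$ and $\mathit{post}$, and the negative loop on $\mathit{ok}$. In $\mathit{Seg}_k$ the only type (II) head is $\mathit{ok}$. It occurs in no premise, so no predicate of $\mathit{Seg}_k$ is marked.

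## Appendix B. Proofs

### B.1 Statement and proof of Lemma 1

A *sequential circuit* is a Boolean circuit with one-bit registers that have given initial values. At time $i$ it reads the registers and the current values of finitely many extensional atoms. It computes the next register values and two sets $\pi_i\subseteq\omega_i$ of intensional atoms.

**Lemma 1.** *For every sequential circuit there is an LDSR program of polynomial size whose permanent part and streaming model at time $i$, apart from auxiliary atoms, are $I_i\cup B\cup\pi_i$ and $I_i\cup B\cup\omega_i$.*

*Proof.* We use the standard dual-rail encoding. Assume that all gates are NAND gates. Take fresh atoms $g^1,g^0$ for each wire $g$, and add the fact $\mathit{tick}$.

- For a wire $g$ reading the atom $a$, add $g^1\mathrel{\text{:-}}a$ and $g^0\mathrel{\text{:-}}\mathtt{not}\ a$.
- For a gate $g$ with inputs $e,f$, add $g^1\mathrel{\text{:-}}e^0$, $\ g^1\mathrel{\text{:-}}f^0$ and $g^0\mathrel{\text{:-}}e^1,f^1$.
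- For a register $g$ with next value $f$ and initial value $\iota$, add $g^j\mathrel{\text{:-}}f^j\ \mathbf{in}\ \{1\}$ for $j=0,1$, and $g^\iota\mathrel{\text{:-}}\mathtt{not}\ \mathit{tick}\ \mathbf{in}\ \{1\}$.
- If the wire $g$ computes whether $a\in\pi_i$, add $a\mathrel{\text{:-}}g^1$. For $\omega_i$, add the corresponding **#temp** rule.

Only $\mathit{tick}$ and extensional atoms are negated, so the program is stratified. By induction on time and on gate depth, $g^j$ is derived exactly when $g$ has value $j$. ∎

### B.2 Statement and proof of Lemma 2

Let $A$ be the set of ground atoms of $P$. Intensional atoms outside $A$ occur in no answer stream. Extensional atoms outside $A$ are passed on unchanged, both by $P$ and by the programs of Lemma 1. We may therefore ignore all atoms outside $A$.

Encode an interpretation $\Sigma$ and a time $t$ as a word of letters $(S_i,f_i)$, where $S_i=(\Sigma_i\cup B)\cap A$ and the flag $f_i$ is 1 exactly at $t$. Encode a pair $\Sigma'\subseteq\Sigma$ in the same way, with letters $(S_i,S_i',f_i)$. A *checker* is a deterministic finite automaton that accepts the encoding of such a pair iff $\Sigma'$ satisfies the reduct for $\Sigma$ and $t$.

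**Lemma 2.** *Every LARS program $P$ has a checker with $\exp_2(O(|P|^2))$ states. If $P\in F_0$, it has one with $\exp_1(O(\|P\|^2))$ states.*

*Proof.* For $P\in F_0$, it suffices to store an error bit and the last $\|P\|$ letters, or fewer near the start. The automaton tests the type (I) rules on $\Sigma'$ at every point. At the flag it also tests the type (II) rules whose bodies hold in $\Sigma$.

For the general case let $m=|P|$, and let a prime indicate that the atoms of a formula are read in $\Sigma'$. Put
$$\chi=@_{T_0}\bigvee_{r\in P}\big(\mathit{body}(r)\wedge\mathit{body}(r)'\wedge\neg\mathit{head}(r)'\big),$$
and replace each constant time term $d$ by $Z+d$. The variables $T_0$ and $Z$ are fresh. The checker must reject iff $\chi$ holds under some assignment $\theta$ of the time variables with $\theta(T_0)=t$ and $\theta(Z)=0$.

Let $R=2^{O(m)}$ be one more than the sum of all numbers occurring in $\chi$, counted with multiplicity. Let $\eta_T(i)$ be $i-\theta(T)$, truncated to $[-R,R]$. The *view* at $i$ consists of the letters at $\max(0,i-R),\dots,i$ and all the numbers $\eta_T(i)$.

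Call an occurrence of a subformula *global* if every window operator above it is separated from it by a $\triangleright$. Such an occurrence is evaluated with $J=[0,n]$. The *units* are the comparisons and the global occurrences of the forms $\Diamond\alpha$, $\Box\alpha$ and $@_\tau\alpha$. Given $\theta$, the value of a unit does not depend on the current point. The formula $\chi$ is itself a unit.

*Claim.* The value of each unit is a disjunction or a conjunction, over $i\in[0,n]$, of bits determined by the view at $i$ and the values of the units properly inside it.

For a unit with argument $\alpha$, evaluate $\alpha$ at $i$ from the top down, stopping at units. Every modality processed is not global, so it moves within a window. Hence all points visited lie in $[i-w,i]$, where $w$ is the sum of the window lengths in $\alpha$. A term $T+d$, with $d$ possibly negative, denotes such a point $i-j$ iff $\eta_T(i)=j+d$, because $|j+d|<R$. So the view and the inner units determine the value of $\alpha$ at $i$. The view also determines whether $\tau$ denotes $i$. This settles the three modal cases.

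A comparison $T+d\sim U+d'$ holds iff some $i$ has $\eta_U(i)=0$ and $d-d'\sim\eta_T(i)$. Truncation is harmless here, as $|d-d'|<R$. The claim follows.

Now build a nondeterministic automaton with a buffer holding the last $R+1$ letters. It guesses the values of all units at the start, and guesses the sequences $\eta_T$ step by step. A sequence arises from some $\theta(T)\in[0,n]$ iff it starts at a value $\le0$, ends at a value $\ge0$, and each step goes from $\eta$ to $\min(\eta+1,R)$ or from $-R$ to $-R$. The automaton checks these conditions, and that $\eta_Z$ is 0 at the start and $\eta_{T_0}$ is 0 at the flag.

It accumulates one bit per unit, as in the claim. It accepts if all accumulated bits equal the guesses and $\chi$ was guessed true. By induction on nesting, these equalities all hold iff all guesses are correct.

Apart from the buffer there are $2^{O(m)}(2R+1)^{O(m)}=2^{O(m^2)}$ states. The buffer has $2^{O(mR)}$ possible contents and is the same in all runs on a given word. The subset construction and complementation therefore give a checker with $2^{O(mR)}\cdot\exp_2(O(m^2))=\exp_2(O(m^2))$ states. ∎

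### B.3 Proof of Proposition 1

Take a checker with transition function $\gamma$ and $N$ states, padded so that $N\ge2^{|P|}$. By Lemmas 1 and 2, it suffices to give a sequential circuit of size $2^{O(N)}$ for the atomic profile, and one of size $N^{O(1)}$ for the other two.

Define a deterministic automaton $\mathcal E$ whose states are pairs $(v,V)$ of a checker state and a set of checker states. It starts with the initial checker state and $V=\emptyset$. On the letter $(S,f)$ it moves to $(\gamma(v,(S,S,f)),V')$, where
$$V'=\{\gamma(u,(S,S',f)) : u\in V,\ S'\subseteq S\}\ \cup\ \{\gamma(v,(S,S',f)) : S'\subsetneq S\}$$
and $S'$ ranges over the sets with the same extensional part as $S$. It accepts if $v$ is accepting and no member of $V$ is.

Thus $v$ follows the pair $(\Sigma,\Sigma)$, while $V$ follows all pairs with $\Sigma'\subsetneq\Sigma$. So $\mathcal E$ accepts the encoding of an interpretation iff it is the answer stream. A state of $\mathcal E$ fits in $2N$ bits. Acceptance, and the transition on any fixed letter, are computed by circuits of size $O(N^2)$.

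Below, $E_i=(I_i\cup B)\cap A$.

*Atomic profile.* The streaming model of an LDSR program at $t$ depends only on $B$ and $I_{|t}$. So if $P$ has an atomic translation, then
$$AS(P,I,t)_t=AS(P,I_{|t},t)_t\quad\text{for all } I,B,t.\tag{1}$$
The construction uses only (1). Give the circuit one register for each state of $\mathcal E$. At time $i$, the registers record the states reachable by unflagged words with extensional parts $E_0,\dots,E_{i-1}$.

Let $\pi_i=\emptyset$. Let $\omega_i$ be the set of intensional atoms for which $(E_i\cup\omega_i,1)$ leads from some recorded state to acceptance. By uniqueness of answer streams there is exactly one such set, namely the intensional part of $AS(P,I_{|i},i)_i$. Updates and outputs are disjunctions over states and letters, so the circuit has size $2^{O(N)}$. By (1), it yields an atomic translation.

*Bound and full profiles.* Let $Q$ be any bound translation of $P$. Let $\pi_i\subseteq\omega_i$ be the sets of intensional atoms of $A$ in its permanent part and in its streaming model at $i$. They depend only on $B$ and $I_{|i}$. On $[0,t]$, the intensional part of $AS(P,I,t)$ is $\pi_0,\dots,\pi_{t-1},\omega_t$.

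We compute these sets without using $Q$. At time $i$, the circuit stores the state of $\mathcal E$ reached on $(E_0\cup\pi_0,0)\cdots(E_{i-1}\cup\pi_{i-1},0)$. From this state:

- exactly one letter $(E_i\cup\omega,1)$ with $\omega$ intensional leads to acceptance, and it has $\omega=\omega_i$;
- exactly one word $(E_i\cup\pi,0)\,((B\cap A)\cup\omega,1)$ with $\pi,\omega$ intensional leads to acceptance, and it has $\pi=\pi_i$.

These facts follow from uniqueness of the answer stream for $I_{|i}$ at $i$, and for $\langle I_0,\dots,I_i,\emptyset\rangle$ at $i+1$. The circuit tries all $2^{O(|A|)}$ candidates in parallel, outputs $\pi_i$ and $\omega_i$, and updates the state. Its size is $N^{O(1)}$, and it yields a bound translation.

All LDSR programs have the same output after $t$. So if $Q$ is a full translation, the new program is one too. ∎

### B.4 Proof of Proposition 2

For the first statement it suffices to prove (1) for $P\in F_0$. The value at $i$ of a premise or body formula depends only on the points up to $i$.

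Let $\Sigma=AS(P,I_{|t},t)$. Consider the interpretations for $I$ that equal $\Sigma$ on $[0,t]$ and satisfy the type (I) rules. One exists: make all consequents true after $t$. Let $\Sigma^+$ be a minimal one. The same type (II) rules have true bodies in $\Sigma$ and in $\Sigma^+$, so $\Sigma^+$ satisfies its reduct.

If $\Sigma'\subseteq\Sigma^+$ also satisfies that reduct, then $\Sigma'_{|t}$ satisfies the reduct for $\Sigma$. Hence $\Sigma'_{|t}=\Sigma$, and then $\Sigma'=\Sigma^+$ by the choice of $\Sigma^+$. Thus $\Sigma^+=AS(P,I,t)$, which proves (1).

Now assume (iv). Build an interpretation $\Sigma$ point by point, and within each point stratum by stratum, applying the type (I) rules everywhere and the type (II) rules at $t$. The result is a model of $P$.

Suppose that $\Sigma'\subsetneq\Sigma$ satisfies the reduct, and take the first derived atom missing from $\Sigma'$. The two interpretations agree on earlier points and, at the point in question, on lower strata. Unnegated formulas are monotone. So the rule that derived the atom has a true premise or body in both interpretations. It belongs to the reduct and is violated by $\Sigma'$, a contradiction. Hence $\Sigma=AS(P,I,t)$.

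For each intensional atom $a$ take a fresh copy $a'$, and let $a'=a$ for extensional $a$. Turn each type (I) rule into a permanent rule over the copies. As in [3], replace $a^{-d}$, $\boxplus^w\Diamond a$ and $\boxplus^w\Box a$ by $a'\ \mathbf{in}\ \{d\}$, $a'\ \mathbf{in}\ [w]$ and $a'\ \mathbf{always\ in}\ [w]$. The copies then reproduce $\Sigma_i$ for all $i<t$.

Also turn every rule of $P$ into a **#temp** rule with its original head atom. Keep the negations, and replace each formula $\beta$ by a fresh atom $e_\beta$. Define these atoms as follows, with $f_\beta$ fresh:

- if $\beta$ is $a$, $a^{-0}$, or a window of length 0 over $a$: $\ e_\beta\mathrel{\text{:-}}a$;
- if $\beta=a^{-d}$ with $d>0$: $\ e_\beta\mathrel{\text{:-}}a'\ \mathbf{in}\ \{d\}$;
- if $\beta=\boxplus^w\Diamond a$ with $w>0$: $\ f_\beta\mathrel{\text{:-}}a'\ \mathbf{in}\ [w-1]$, $\ e_\beta\mathrel{\text{:-}}a$ and $e_\beta\mathrel{\text{:-}}f_\beta\ \mathbf{in}\ \{1\}$;
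- if $\beta=\boxplus^w\Box a$ with $w>0$: $\ f_\beta\mathrel{\text{:-}}a'\ \mathbf{always\ in}\ [w-1]$ and $e_\beta\mathrel{\text{:-}}a,\ f_\beta\ \mathbf{always\ in}\ \{1\}$.

These rules read the past from the copies and the present from the original atoms, so they compute $\Sigma_t$. The program is stratified by (iv), and its size is polynomial. ∎

### B.5 Statement and proof of Lemma 3

Fix $I$, $t$ and one of the two programs of Appendix A. A *solution* is an assignment $\Lambda$ of work atoms to $[0,t]$ that satisfies $\Gamma_k$ at each of these points, when $\mathit{on}$ holds at all of them and $\mathit{now}$ holds only at $t$.

The *frame* consists of $\mathit{on}$ on $[0,t]$, together with $\mathit{now}$ and $\mathit{ok}$ at $t$. For $\mathit{Seg}_k$ it also contains $\mathit{pre}$ on $[0,t-1]$ and $\mathit{post}$ on $[t+1,n]$. Let $\Sigma(\Lambda)$ be $I$ together with the frame and $\Lambda$. Inspection of the rules shows that $\Sigma(\Lambda)$ is a model of the whole program whenever $\Lambda$ is a solution.

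In a solution, (G1) determines the atoms $\bar a$ from the labelling, (G2) puts $\mathit{clk}$ at the multiples of $k$, (G3) makes $y$ periodic, and (G4) makes $\mathit{sat}$ constant. We need two consequences.

(a) *Each labelling has exactly one solution containing $\mathit{sat}$, and it includes every other solution with that labelling.* By (G5), it has $y$ and all $z_v$ everywhere. We call it *saturated*.

(b) *A labelling has a solution without $\mathit{sat}$ iff it is incorrect.* In such a solution, (G6) forces the atoms $z_v$ to include the run of the tester, and by (G7) this run rejects. Conversely, a rejected periodic $y$, together with exactly the atoms $z_v$ of its run, gives such a solution.

**Lemma 3.** *The only answer stream is $\Sigma(\Lambda)$, where $\Lambda$ is the saturated solution with the correct labelling. In particular, $\mathit{Rep}_k$ and $\mathit{Seg}_k$ belong to $F_0$.*

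*Proof.* Let $\Sigma$ be an answer stream. By (R4), $\mathit{ok}$ holds at $t$, so (R4) is not in the reduct. No premise or other body mentions $\mathit{ok}$. By minimality, the premise $\mathit{now}\wedge\mathit{sat}\wedge\neg\mathit{bad}$ therefore holds at $t$. So does $\mathit{on}$, by (R3).

Suppose $\mathit{on}\wedge\neg\mathit{bad}$ holds at some $i>0$. By (R2), both $\mathit{bad}$ and $\mathit{now}$ are false at $i-1$. Moreover, $\mathit{on}$ holds at $i-1$. In $\mathit{Rep}_k$ this follows from the window rule. In $\mathit{Seg}_k$, $\mathit{post}$ is false at $i$, hence at $i-1$, which forces $\mathit{on}$ there.

By induction, $\mathit{on}\wedge\neg\mathit{bad}$ holds throughout $[0,t]$, and $\mathit{now}$ is false before $t$. In $\mathit{Seg}_k$ the rules then force $\mathit{pre}$ before $t$ and $\mathit{post}$ after $t$. So $\Sigma$ contains the frame. By (R1), its work atoms on $[0,t]$ form a solution $\Lambda$, which is saturated.

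Since $\Sigma(\Lambda)\subseteq\Sigma$ is a model, minimality gives $\Sigma=\Sigma(\Lambda)$. If the labelling were incorrect, (a) and (b) would give a solution $\Lambda'\subsetneq\Lambda$, and $\Sigma(\Lambda')$ would be a smaller model. So the labelling is correct.

Conversely, let $\Lambda$ be saturated with the correct labelling, and let $\Sigma'\subseteq\Sigma(\Lambda)$ satisfy the reduct. Then $\mathit{bad}$ never holds in $\Sigma'$. We first show that $\Sigma'$ contains the frame, except possibly for $\mathit{ok}$.

- In $\mathit{Rep}_k$, one of the two rules for $\mathit{now}$ is in the reduct. So $\mathit{now}$ and $\mathit{on}$ hold at $t$, and the window rule forces $\mathit{on}$ at all earlier points.
- In $\mathit{Seg}_k$, $\mathit{post}$ is absent on $[0,t]$, which forces $\mathit{on}$ there. The absence of $\mathit{now}$ before $t$ forces $\mathit{pre}$ there. The absence of $\mathit{pre}$ at $t$ forces $\mathit{now}$, and then $\mathit{post}$ holds after $t$.

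By (R1), the work atoms of $\Sigma'$ form a solution $\Lambda'\subseteq\Lambda$. By (G1) it has the same labelling, so $\Lambda'=\Lambda$ by (a) and (b). Finally, (R3) forces $\mathit{ok}$ at $t$. Hence $\Sigma'=\Sigma(\Lambda)$. ∎

### B.6 Statement and proof of Lemma 4

The following one-way communication argument makes the lower bounds independent of window lengths. We take $B=\emptyset$.

**Lemma 4.** *Let $Q$ be an LDSR program of width $W$, and let $\mathcal H$ be a set of input streams of equal length. Suppose that any two members of $\mathcal H$ have a common continuation of $L$ points, at the end of which the streaming models of $Q$ differ. Then $W\ge\log|\mathcal H|\,/\,(L\log(L+2))$.*

*Proof.* Let the members of $\mathcal H$ occupy the points $0,\dots,s-1$. Fix $H\in\mathcal H$, a streaming atom $\alpha$ of $Q$, and a time $i\in[s,s+L-1]$.

The number tested by $\alpha$ at $i$ is a sum of two parts. The part coming from points before $s$ is fixed by $H$, because permanent parts are never revised. The part coming from $[s,i]$ is some $\nu\in\{0,\dots,L\}$.

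Let $\sigma_H(\alpha,i)$ be the set of those $\nu\in\{0,\dots,L\}$ for which the test succeeds. We read **always** as the test that the sum is at least $|D\cap[0,i]|$. For **at least** and **always** this set is upward closed, and for **count** it has at most one element. In each case there are $L+2$ possibilities. So there are at most $(L+2)^{WL}$ functions $\sigma_H$.

Suppose $\sigma_H=\sigma_{H'}$, and append the same continuation to both streams. Assume inductively that the two permanent parts agree on $[s,i-1]$. For any given set of atoms at $i$, every literal of $Q$ then has the same value in both computations. So the closure at $i$ yields the same streaming model and the same permanent part.

No continuation of length $L$ therefore separates $H$ from $H'$, so $H=H'$. Hence $|\mathcal H|\le(L+2)^{WL}$. ∎

### B.7 Proof of Proposition 3

By Lemma 3, the answer stream of $\mathit{Rep}_k$ has no intensional atoms after $t$. At a point $i\le t$ it has $\mathit{on}$ and the atoms of the saturated solution, plus $\mathit{now}$ and $\mathit{ok}$ if $i=t$.

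A sequential circuit can compute these atoms by storing $i\bmod k$, the current partial block, and the set of words of earlier references. Let $\pi_i$ consist of $\mathit{on}$ and the atoms of the solution at $i$, and let $\omega_i=\pi_i\cup\{\mathit{now},\mathit{ok}\}$. Lemma 1 gives a full translation.

For $U\subseteq\{0,1\}^k$, let $H_U$ consist of an empty point 0 followed by one block for each word. Exactly the blocks with a word in $U$ are references. If we append a block with word $u$, then $x$ holds at the last point iff $u\in U$. Lemma 4 applies to every translation, with $|\mathcal H|=2^{2^k}$ and $L=k$. ∎

### B.8 Proof of Proposition 4

Conditions (i)–(iii) were checked in Appendix A. Lemma 3 gives membership in $\mathit{LARS}_D$, and Proposition 2 gives an atomic translation.

Let $M=2^k$. Let $\mathcal K$ be the family of all subsets of $\{0,1\}^k$ with $M/2$ elements, and let $K=|\mathcal K|=\binom M{M/2}\ge2^M/(M+1)$.

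For a nonempty $\mathcal F\subseteq\mathcal K$, let $H_{\mathcal F}$ consist of an empty point 0 followed by $K$ segments of $M/2$ blocks each. Every segment lists a member of $\mathcal F$, and every member is listed at least once. No block is a reference.

For $U\in\mathcal K$, append $M/2$ references that list the complement of $U$, without using $\mathit{sep}$. A segment then has no block carrying $x$ iff the set it lists is contained in $U$. Since the two sets have the same size, this means that it equals $U$. So $\mathit{out}$ holds at the last point iff $U\in\mathcal F$.

Lemma 4 applies with $|\mathcal H|=2^K-1\ge2^{K-1}$ and $L=kM/2$, and gives the stated bound. ∎

### B.9 Proof of Proposition 5

Add work atoms $g_1,\dots,g_b$, and replace (G2) by the following formulas, for $j=1,\dots,b$, where $\oplus$ is exclusive or:
$$\neg\mathit{on}^{-1}\rightarrow\neg g_j,\qquad \mathit{on}^{-1}\rightarrow\Big(g_j\leftrightarrow\big(g_j^{-1}\oplus\textstyle\bigwedge_{l<j}g_l^{-1}\big)\Big),\qquad \mathit{clk}\leftrightarrow\textstyle\bigwedge_{l\le b}\neg g_l .$$
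They have a conjunctive normal form of size polynomial in $b$. They force the atoms $g_j$ at point $i$ to spell $i\bmod k$ in binary.

Remove the rules coming from (G3). In their place, add one rule with an empty body and the head
$$\Big(@_T(\mathit{on}\wedge y)\wedge@_U(\mathit{on}\wedge\neg y)\wedge\textstyle\bigwedge_{j\le b}(@_Tg_j\leftrightarrow@_Ug_j)\Big)\rightarrow@_T\,\mathit{bad}.$$
Its instances belong to every reduct. If $\mathit{on}\wedge\neg\mathit{bad}$ holds throughout $[0,t]$, the counter is correct there, and the new rule forces $y$ to be $k$-periodic on $[0,t]$. Conversely, the rule is satisfied if $\mathit{on}$ holds exactly on $[0,t]$, the counter is correct, and $y$ is $k$-periodic.

Define solutions using the new counter formulas, and continue to require that $y$ be $k$-periodic. The proof of Lemma 3 then applies unchanged. The answer streams are those of $\mathit{Rep}_k$ and $\mathit{Seg}_k$, with the counter atoms added on $[0,t]$.

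The circuit of B.7 can also output the counter, so the first new program has a full translation. The second still satisfies (1), so it has an atomic translation by B.3. The labels are unchanged, so both width bounds hold. Both programs have size polynomial in $b$ and contain only the numbers 0 and 1. ∎
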